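# Instance-Optimal Debiasing of Contractive Compressors with One Message and the Optimal Number of Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed learning methods need unbiased compressors, while the compressors favoured in practice are biased. Horváth and Richtárik (2021) made a contractive compressor with parameter $\delta_1$ unbiased by sending a second message from an auxiliary unbiased compressor with parameter $\delta_2$. The resulting parameter is $\delta_2(1-1/\delta_1)+1/\delta_1$.

We give an exactly unbiased construction that calls a contractive compressor with parameter $\delta$ several times locally and sends one of its messages unchanged. If the compressor rounds to the nearest point of a cone, then at every input our second moment is within a factor $1+\varepsilon$ of the smallest that any unbiased compressor with values in that cone can have. This takes $O(\delta/\varepsilon^2)$ expected calls in any dimension, and we prove a matching lower bound for randomized black-box reductions.

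For an arbitrary contractive compressor, a geometric number of calls with mean $N>\delta$ gives the parameter $\delta+\delta(\delta-1)/(N-\delta)$. We show that this value is exactly optimal. With two messages we come arbitrarily close to $\delta_1\delta_2/(\delta_1+\delta_2-1)$, which is also optimal.

## 1 Introduction

Suppose that $n$ workers and a master cooperate to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only worker $i$ can compute stochastic gradients of $f_i$. To save bandwidth, a worker replaces its gradient $g$ by a vector $\mathcal C(g)$ that has a short encoding.

**The Problem of Bias.** Independent unbiased compression errors average out over the workers. The errors of greedy compressors such as Top-$K$ need not, and they can make gradient descent diverge (Beznosikov et al., 2020). Error feedback (Seide et al., 2014) and its successors (Richtárik et al., 2021; Condat et al., 2022) repair this by keeping a vector on each worker between rounds.

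Horváth and Richtárik (2021) instead repair the compressor. Given a contractive $\mathcal C_1$ and an unbiased $\mathcal C_2$, their main result (Theorem 3 there) states that the *induced compressor* $\mathcal C_1(x)+\mathcal C_2(x-\mathcal C_1(x))$ is unbiased with parameter

$$\delta_{\rm ind}=\delta_2(1-1/\delta_1)+1/\delta_1.\tag{2}$$

They leave the best choice of the ingredients open. We ask how small the variance can be at each input for a given kind of message, and how much local work is needed to reach it.

**Earlier Work.** The closest successor of the induced compressor is the multilevel Monte Carlo scheme of Zukerman et al. (2025). It takes a hierarchy of compressors ending with the identity and sends a rescaled difference of two consecutive levels. Its sampling probabilities are optimized for that hierarchy. Our benchmark is the best of all unbiased schemes with the given set of outputs.

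Variance-minimizing unbiased schemes are known for special formats, notably sparse vectors (Wangni et al., 2018; Barnes et al., 2024) and low-rank matrices (Wang et al., 2018; Barnes et al., 2025). For an explicitly listed finite grid, the optimum is the value of a linear program studied by Pagès and Wilbertz (2012); see also Gandikota et al. (2021).

When only an optimization oracle is available, exact convex decompositions can be found at a cost that grows with the dimension (Carr and Vempala, 2002). Approximate Carathéodory algorithms have dimension-free cost but leave a bias (Mirrokni et al., 2017). Shared random rotations remove bias by changing the decoder (Vargaftik et al., 2021).

**Contributions.**

- **Instance-Optimal Debiasing.** We turn any contractive compressor into an unbiased one with the same messages and decoder. Its second moment at $x$ is at most $(1+\varepsilon)M_{\mathcal C}(x)$, where $M_{\mathcal C}$ is a convex conjugate defined in Section 2. For nearest-point compressors, no unbiased scheme in the same format goes below $M_{\mathcal C}(x)$ (Lemma 2 and Theorem 3). To our knowledge, no earlier black-box method is exactly unbiased and instance-optimal with a dimension-free number of calls.

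- **Tight Bounds on the Number of Calls.** Instance optimality on cones costs $\Theta(\delta/\varepsilon^2)$ calls (Theorem 6). For the worst-case parameter we determine the trade-off exactly under a geometric budget, and up to constants under a budget on the expected number of calls (Theorem 7).

- **The Optimal Replacement for (2).** With the same two messages, the best possible guarantee is $\delta_1\delta_2/(\delta_1+\delta_2-1)$. We also settle the case of any fixed number of messages (Corollary 5 and Theorem 8).

- **Distributed Learning.** In the known rate of compressed SGD, $\delta$ can be replaced by the value of $M_{\mathcal C}(g)/\|g\|^2$ on the gradients that occur (Corollary 9).

Proofs not given in the text are in the Appendix.

## 2 The Error of a Compressor Determines the Price of Unbiasedness

**Two Classes of Compressors.** A compressor is a measurable, possibly randomized map $\mathcal C:\mathbb R^d\to\mathbb R^d$. Different calls use independent randomness. Throughout, $\delta\ge1$.

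**Definition 1 (Unbiased Compressor).** We write $\mathcal C\in\mathbb U(\delta)$ if $\mathrm E\,\mathcal C(x)=x$ and $\mathrm E\|\mathcal C(x)\|^2\le\delta\|x\|^2$ for all $x$.

**Definition 2 (Contractive Compressor).** We write $\mathcal C\in\mathbb C(\delta)$ if $\mathrm E\|\mathcal C(x)-x\|^2\le(1-1/\delta)\|x\|^2$ for all $x$.

Horváth and Richtárik allow a factor $\lambda>0$ in front of $\mathcal C(x)$ in Definition 2. Passing to $x\mapsto\mathcal C(\lambda x)$ removes this factor without changing the messages, so we lose no generality. The following fact is standard.

**Lemma 1.** *If $\mathcal C\in\mathbb U(\delta)$, then $x\mapsto\mathcal C(x/\delta)$ belongs to $\mathbb C(\delta)$.*

**Gain and Envelope.** The parameter $\delta$ describes only the worst input. To describe each input, define the *gain* and the *envelope* of $\mathcal C$ by

$$G(v):=\|v\|^2-\mathrm E\|\mathcal C(v)-v\|^2,\qquad M_{\mathcal C}(x):=\sup_{v\in\mathbb R^d}\{2\langle v,x\rangle-G(v)\}.$$

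Thus $\mathcal C\in\mathbb C(\delta)$ means that $G(v)\ge\|v\|^2/\delta$ for all $v$.

We call $\mathcal C$ *homogeneous* if $G(sv)=s^2G(v)$ for all $s>0$. We call it a *nearest-point compressor* onto a closed set $\mathcal K$ if $\mathcal C(v)$ is always a point of $\mathcal K$ closest to $v$. Nearest-point compressors onto cones are homogeneous. They include Top-$K$, the scaled sign and the truncated singular value decomposition.

**Lemma 2.** *Let $\mathcal C\in\mathbb C(\delta)$. Then $\|x\|^2\le M_{\mathcal C}(x)\le\delta\|x\|^2$. If $\mathcal C$ is a nearest-point compressor onto $\mathcal K$, then every random vector $Y\in\mathcal K$ with mean $x$ satisfies $\mathrm E\|Y\|^2\ge M_{\mathcal C}(x)$.*

The second claim is weak duality. On finite grids, the corresponding dual formula is Proposition 5 of Pagès and Wilbertz (2012, arXiv version).

For example, Top-1 has $G(v)=\|v\|_\infty^2$ and $M_{\mathcal C}(x)=\|x\|_1^2$. The scaled sign has $G(v)=\|v\|_1^2/d$ and $M_{\mathcal C}(x)=d\|x\|_\infty^2$. Both have $\delta=d$, so a guarantee stated only in terms of $\delta$ can be too large by a factor of $d$.

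## 3 Attaining the Envelope with One Message

**The Construction.** The worker perturbs the input of $\mathcal C$ according to the errors of its previous local calls, and stops at a random time.

> **Algorithm 1: the debiased compressor $\mathcal Q(x)$**
>
> **Input:** $x$, a compressor $\mathcal C\in\mathbb C(\delta)$, a starting point $a\in\mathbb R^d$, and $\gamma\in(0,1)$, $\tau\in(0,1]$.
>
> Set $p=\gamma\tau/\delta$ and $w^0=0$. For $k=0,1,2,\dots$:
>
> 1. Set $v^k=a+w^k$ and compute $c^k=\mathcal C(v^k)$.
> 2. With probability $p$, independently of everything else, send $\mathcal Q(x)=c^k$ and stop.
> 3. Set $w^{k+1}=\big(w^k+\gamma(x-c^k)\big)/(1-p)$.

The number of calls is geometric with mean $N=1/p=\delta/(\gamma\tau)$.

**Theorem 3 (Main Result).** *Let $\mathcal C\in\mathbb C(\delta)$ and $\varepsilon\in(0,1]$. For all parameter choices and all $x$, we have $\mathrm E\,\mathcal Q(x)=x$. Moreover:*

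*(i) If $\mathcal C$ is homogeneous, the choice $a=0$, $\gamma=\tau=\varepsilon/4$ has $N=16\delta/\varepsilon^2$ and gives*

$$\mathrm E\|\mathcal Q(x)\|^2\le(1+\varepsilon)M_{\mathcal C}(x)\qquad\text{for all }x.\tag{3}$$

*(ii) For arbitrary $\mathcal C$, the choice $a=\delta x$, $\gamma=\varepsilon/4$, $\tau=\varepsilon/(4\delta)$ has $N=16\delta^2/\varepsilon^2$ and gives (3).*

*(iii) For arbitrary $\mathcal C$ and any $N>\delta$, the choice $a=\delta x$, $\gamma=\delta/N$, $\tau=1$ gives*

$$\mathcal Q\in\mathbb U\Big(\delta+\frac{\delta(\delta-1)}{N-\delta}\Big).$$

All three parts follow from one exact identity.

**Lemma 4.** *Let $V$ be the input of the last call in Algorithm 1. Then $V$ and $\mathcal Q(x)$ are square integrable, $\mathrm E\,\mathcal Q(x)=x$, and*

$$(1-\gamma)\,\mathrm E\|\mathcal Q(x)\|^2+\gamma\|x\|^2=\mathrm E\Big[2\langle V,x\rangle-G(V)+\frac\tau\delta\|V-a\|^2\Big].\tag{4}$$

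For a nearest-point compressor, $2(x-\mathcal C(v))$ is a supergradient of the concave function whose supremum is $M_{\mathcal C}(x)$. Step 3 is therefore a dual ascent step followed by a slight amplification. The amplification matches the stopping probability, so the bias telescopes to zero. Its cost is the last term in (4), which $\tau$ controls.

*Remark.* Dual ascent of this kind underlies herding (Welling, 2009) and the algorithm of Mirrokni et al. (2017). Removing bias by sampling a term of a series is classical (see Rhee and Glynn, 2015). In case (iii), Algorithm 1 is such an estimator for a damped form of the repeated compression of Huang et al. (2022). What we add in that case is the exact constant and its optimality.

**Comparison with the Induced Compressor.** The stopping coin does not depend on $c^k$, so the output is an ordinary call of $\mathcal C$ at a random input. Any bound on the maximal or expected message length of $\mathcal C$ that holds for all inputs therefore holds for $\mathcal Q$. No auxiliary compressor or extra scalar is needed, and $w^k$ is discarded once the message is sent.

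For $x=(1,1,0,\dots,0)$, the compressor induced by Top-1 and Rand-1 sends two coordinates and has second moment $d+1$. Theorem 3(i) applied to Top-1 sends one coordinate and has second moment at most $4(1+\varepsilon)$.

If several messages are allowed, we can use all of them.

**Corollary 5.** *Let $\mathcal C_j\in\mathbb C(\delta_j)\cup\mathbb U(\delta_j)$ for $j=1,\dots,m$, and set*

$$\delta_\star:=\Big(1-\prod_{j=1}^m(1-1/\delta_j)\Big)^{-1}.$$

*For every $N>\delta_\star$ there is a compressor in $\mathbb U\big(\delta_\star+\delta_\star(\delta_\star-1)/(N-\delta_\star)\big)$ that sends one message of each $\mathcal C_j$ and calls each of them $N$ times in expectation. The master adds the $m$ decoded vectors.*

For $m=2$ we have $\delta_\star=\delta_1\delta_2/(\delta_1+\delta_2-1)$, and the relative variances compare as

$$\delta_\star-1=\frac{\delta_1}{\delta_1+\delta_2-1}\,(\delta_{\rm ind}-1).$$

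The improvement is strict whenever $\delta_1,\delta_2>1$, and its factor grows without bound with $\delta_2/\delta_1$.

## 4 Fewer Calls or Smaller Constants Are Impossible

**Black-Box Reductions.** A *reduction* is a randomized algorithm that receives $d$, $\delta$ and $x$, and learns about $\mathcal C$ only by calling it. It makes an almost surely finite number $\mathcal N$ of calls at arbitrary, adaptively chosen points. It then outputs $Y$, which is either zero or a real multiple of one of the answers.

Algorithm 1 is a reduction that never uses the multiplier. Queries need not lie in the span of earlier answers. In the next two theorems, the hypotheses are required in every dimension, for every $x$, and for every compressor of the stated kind. We assume $N\ge1$.

**Theorem 6 (Cost of Instance Optimality).** *Let $\delta\ge32$ and $0<\varepsilon\le1/3$. Suppose that, for all nearest-point compressors onto cones that belong to $\mathbb C(\delta)$, a reduction satisfies*

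$$\mathrm EY=x,\qquad \mathrm E\|Y\|^2\le(1+\varepsilon)M_{\mathcal C}(x),\qquad \mathrm E\,\mathcal N\le N.$$

*Then $N\ge\delta/(128\varepsilon^2)$.*

**Theorem 7 (Cost of the Worst-Case Guarantee).** *Let $\delta>1$. Suppose that, for all deterministic homogeneous $\mathcal C\in\mathbb C(\delta)$, a reduction satisfies $\mathrm EY=x$ and $\mathrm E\|Y\|^2\le\delta'\|x\|^2$, where $\delta'<\infty$.*

*(i) If $\mathrm{Prob}(\mathcal N>k)\le(1-1/N)^k$ for all $k\ge1$, then $N>\delta$ and*

$$\delta'\ge\delta+\frac{\delta(\delta-1)}{N-\delta}.$$

*(ii) If $\mathrm E\,\mathcal N\le N$, then*

$$\delta'\ge\delta+\frac{\delta(\delta-1)}{32N}.$$

Theorem 6 matches Theorem 3(i) up to a constant, and Theorem 7(i) matches Theorem 3(iii) exactly.

The excess $\delta'-\delta$ in Theorem 7(ii) is tight up to a constant for all $N\ge4$. For $N\ge2\delta$, Theorem 3(iii) gives $\delta'\le\delta+2\delta(\delta-1)/N$. For $4\le N<2\delta$, put $\pi=N/(2\delta)$. With probability $\pi$, apply Theorem 3(iii) with mean budget $2\delta$ to $x/\pi$, and otherwise output zero. Since $\delta>2$ here, this gives $\delta'=(2\delta-1)/\pi\le6\delta(\delta-1)/N$.

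**Several Messages.** The constant in Corollary 5 cannot be lowered, even with full knowledge of the compressors and unlimited computation.

**Theorem 8.** *Let $\delta_1,\dots,\delta_m>1$ and $1\le\delta'<\delta_\star$. For all large $d$ there are sets $\mathcal K_1,\dots,\mathcal K_m\subset\mathbb R^d$ with the following properties.*

- *Each of $\mathbb U(\delta_j)$ and $\mathbb C(\delta_j)$ contains a compressor with values in $\mathcal K_j$.*
- *No compressor in $\mathbb U(\delta')$ has all its values of the form $\sum_j s_jc_j$ with $s_j\in\mathbb R$ and $c_j\in\mathcal K_j$.*

## 5 Extensions

**Distributed Compressed SGD.** Consider the iteration $x^{k+1}=x^k-\frac{\eta^k}{n}\sum_i\mathcal Q(g_i^k)$ for (1), with independent calls of $\mathcal Q$. We use the assumptions of Horváth and Richtárik (2021). The function $f$ has a unique minimizer $x^\star$ with value $f^\star$, each $f_i$ has minimum value $f_i^\star$, and for some $\mu>0$ and all $x$,

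$$f^\star\ge f(x)+\langle\nabla f(x),x^\star-x\rangle+\tfrac\mu2\|x^\star-x\|^2.$$

Conditionally on $x^k$, the vector $g_i^k$ has mean $\nabla f_i(x^k)$, and

$$\mathrm E\|g_i^k\|^2\le2L(f_i(x^k)-f_i^\star)+\sigma^2,\qquad \mathrm E\Big\|\frac1n\sum_ig_i^k\Big\|^2\le2L(f(x^k)-f^\star)+\frac{\sigma^2}n.$$

Put $D=\frac{2L}n\sum_i(f_i(x^\star)-f_i^\star)$. For a compressor in $\mathbb U(\Delta)$ and $\Delta_n=1+(\Delta-1)/n$, their Theorem 2 provides stepsizes and a randomly selected iterate $\bar x^T$ such that

$$\mathrm Ef(\bar x^T)-f^\star=O\Big(\Delta_nL\|x^0-x^\star\|^2e^{-\mu T/(4\Delta_nL)}+\frac{(\Delta-1)D+\Delta\sigma^2}{n\mu T}\Big).\tag{5}$$

**Corollary 9.** *Let $\mathcal C\in\mathbb C(\delta)$, and let $\mathcal Q$ be as in Theorem 3(i) or (ii). Let $\bar\delta\ge1$ satisfy $M_{\mathcal C}(g_i^k)\le\bar\delta\|g_i^k\|^2$ almost surely for all $i,k$; the value $\bar\delta=\delta$ always qualifies. Then (5) holds with $\Delta=(1+\varepsilon)\bar\delta$. Each worker sends one message of $\mathcal C$ per round and keeps no compression state between rounds.*

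**Additive Error.** Suppose only that $\mathrm E\|\mathcal C(v)-v\|^2\le(1-1/\delta)\|v\|^2+\zeta^2$. The proof of Lemma 4 is written to cover this case. With the parameters of Theorem 3(iii), $\mathcal Q$ is unbiased and

$$\mathrm E\|\mathcal Q(x)-x\|^2\le\frac{(\delta-1)\|x\|^2+\zeta^2}{1-\delta/N}.\tag{6}$$

For instance, rounding to a lattice of covering radius $\zeta$ has $\delta=1$. Two expected calls then give unbiased rounding with variance at most $2\zeta^2$.

## 6 Conclusion

Removing the bias of a contractive compressor needs no additional communication. For nearest-point compressors it can be done with nearly the smallest possible second moment at every input. The price is local computation, which we have determined for black-box reductions.

Our lower bounds use large dimensions and do not cover schemes that change the decoder. A particular compressor may also admit a faster direct method. We do not know whether the $\delta^2/\varepsilon^2$ calls in Theorem 3(ii) are necessary without homogeneity, and we have not evaluated the construction experimentally.

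# Appendix

## A Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 1 and 2

For $\mathcal C\in\mathbb U(\delta)$, expanding the square gives $\mathrm E\|\mathcal C(x/\delta)-x\|^2\le(\frac1\delta-\frac2\delta+1)\|x\|^2$. This proves Lemma 1.

For Lemma 2, taking $v=x$ and using $G(x)\le\|x\|^2$ gives $M_{\mathcal C}(x)\ge\|x\|^2$. From $G(v)\ge\|v\|^2/\delta$ we get

$$2\langle v,x\rangle-G(v)\le\delta\|x\|^2-\frac1\delta\|v-\delta x\|^2,\tag{7}$$

so $M_{\mathcal C}(x)\le\delta\|x\|^2$.

If $\mathcal C$ is a nearest-point compressor and $Y\in\mathcal K$, then $\|Y-v\|^2\ge\|v\|^2-G(v)$ for every $v$. Equivalently, $\|Y\|^2\ge2\langle v,Y\rangle-G(v)$. Take expectations, and then the supremum over $v$. ∎

### A.2 Proof of Lemma 4

Write $q=1-1/\delta$. We use only the bound $\mathrm E\|\mathcal C(v)-v\|^2\le q\|v\|^2+\zeta^2$ for some $\zeta\ge0$.

Run the recursion without stopping. Let $\kappa$ be independent of it, with $\mathrm{Prob}(\kappa=k)=p(1-p)^k$ for $k\ge0$. Then $(V,\mathcal Q(x))$ has the law of $(v^\kappa,c^\kappa)$.

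*Integrability.* Write $|X|_2=(\mathrm E\|X\|^2)^{1/2}$. Step 3 can be rearranged as

$$(1-p)w^{k+1}=(1-\gamma)v^k+\gamma(v^k-c^k)+\gamma x-a.$$

We have $|v^k-c^k|_2\le\sqrt q\,|v^k|_2+\zeta$. Minkowski's inequality therefore gives

$$(1-p)|w^{k+1}|_2\le r|w^k|_2+B,$$

where $r=1-\gamma+\gamma\sqrt q$ and $B=\|a\|+\|\gamma x-a\|+\zeta$. By strict convexity of the square,

$$r^2<1-\gamma+\gamma q=1-\gamma/\delta\le1-p.$$

The numbers $y_k=(1-p)^{k/2}|w^k|_2$ satisfy

$$y_{k+1}\le\frac r{\sqrt{1-p}}\,y_k+B(1-p)^{(k-1)/2},$$

so they decay geometrically. Hence $\mathrm E\|w^\kappa\|^2=p\sum_ky_k^2<\infty$. It follows that $v^\kappa$, $c^\kappa$ and $w^{\kappa+1}$ are square integrable.

*Unbiasedness.* Let $\phi(w)=w$ or $\phi(w)=\|w\|^2$. Since $\phi(w^0)=0$, shifting the summation index gives

$$(1-p)\,\mathrm E\,\phi(w^{\kappa+1})=\mathrm E\,\phi(w^\kappa).\tag{8}$$

Put $w=w^\kappa$ and $e=c^\kappa-x$, so that $w-\gamma e=(1-p)w^{\kappa+1}$. Taking expectations and using (8) yields $\mathrm Ee=0$.

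*Second moment.* Taking squared norms in the same relation and using (8) yields $\mathrm E\|w-\gamma e\|^2=(1-p)\mathrm E\|w\|^2$. Since $p/\gamma=\tau/\delta$, this says

$$2\,\mathrm E\langle w,e\rangle=\frac\tau\delta\mathrm E\|w\|^2+\gamma\,\mathrm E\|e\|^2.$$

Also $\mathrm E\langle V-x,e\rangle=\mathrm E\langle w,e\rangle$, because $a-x$ is deterministic and $\mathrm Ee=0$. As $\kappa$ is independent of the calls,

$$\begin{aligned}
\mathrm E\big[\|V\|^2-G(V)\big]&=\mathrm E\|c^\kappa-V\|^2=\mathrm E\|e-(V-x)\|^2\\
&=(1-\gamma)\mathrm E\|e\|^2-\frac\tau\delta\mathrm E\|w\|^2+\mathrm E\|V-x\|^2.
\end{aligned}$$

Substituting $w=V-a$ and $\mathrm E\|e\|^2=\mathrm E\|\mathcal Q(x)\|^2-\|x\|^2$ gives (4). ∎

### A.3 Proof of Theorem 3

Unbiasedness is part of Lemma 4.

(i) Let $a=0$. Since $\|V\|^2/\delta\le G(V)$, the bracket in (4) is at most $2\langle V,x\rangle-(1-\tau)G(V)$. With $U=(1-\tau)V$, homogeneity shows that this equals

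$$\frac{2\langle U,x\rangle-G(U)}{1-\tau}\le\frac{M_{\mathcal C}(x)}{1-\tau}.$$

Thus $\mathrm E\|\mathcal Q(x)\|^2\le(1-\varepsilon/4)^{-2}M_{\mathcal C}(x)\le(1+\varepsilon)M_{\mathcal C}(x)$.

(ii) Let $a=\delta x$. Split $2\langle V,x\rangle-G(V)$ into parts with weights $1-\tau$ and $\tau$. Bound the first using $M_{\mathcal C}(x)$ and the second using (7). The terms in $\|V-\delta x\|^2$ cancel, leaving

$$(1-\gamma)\mathrm E\|\mathcal Q(x)\|^2+\gamma\|x\|^2\le(1-\tau)M_{\mathcal C}(x)+\tau\delta\|x\|^2.\tag{9}$$

Because $\|x\|^2\le M_{\mathcal C}(x)$, the stated parameters give

$$\mathrm E\|\mathcal Q(x)\|^2\le\frac{1+\varepsilon/4}{1-\varepsilon/4}M_{\mathcal C}(x)\le(1+\varepsilon)M_{\mathcal C}(x).$$

(iii) For $\tau=1$ and $\gamma=\delta/N$, inequality (9) gives the parameter

$$\frac{\delta-\gamma}{1-\gamma}=\delta+\frac{\delta(\delta-1)}{N-\delta}.$$

With additive error and $\tau=1$, the right sides of (7) and (9) increase by $\zeta^2$. This proves (6). ∎

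### A.4 Proofs of Corollaries 5 and 9

For Corollary 5, Lemma 1 lets us assume that $\mathcal C_j\in\mathbb C(\delta_j)$ for every $j$. Given $v$, set $r_0=v$ and $r_j=r_{j-1}-\mathcal C_j(r_{j-1})$. The vector $v-r_m$ is a sum of one output of each compressor. Successive conditioning gives

$$\mathrm E\|r_m\|^2\le\prod_j(1-1/\delta_j)\,\|v\|^2.$$

So $v\mapsto v-r_m$ belongs to $\mathbb C(\delta_\star)$, and Theorem 3(iii) applies to it.

For Corollary 9, define a compressor that equals $\mathcal Q$ on $\{g:M_{\mathcal C}(g)\le\bar\delta\|g\|^2\}$ and equals the identity elsewhere. By (3), it belongs to $\mathbb U((1+\varepsilon)\bar\delta)$. It produces the same iterates as $\mathcal Q$ almost surely, so (5) applies. ∎

## B Proofs of the Lower Bounds

In this section, $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed.

### B.1 Two Auxiliary Lemmas

The first lemma collects standard facts about sphere coverings. Albasyoni et al. (2020) use such facts to bound the number of bits of a compressor.

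**Lemma 10.** *Fix $m\ge1$ and $0<\alpha'<\alpha<1$.*

*(a) A uniformly random unit vector is within squared distance $\alpha$ of a given $m$-dimensional subspace with probability $\alpha^{d/2}e^{o(d)}$.*

*(b) For large $d$, there is a family of at most $(\alpha')^{-d/2}$ lines through the origin such that every unit vector is within squared distance $\alpha$ of one of them.*

*Proof.* The squared distance in (a) has density proportional to $y^{(d-m)/2-1}(1-y)^{m/2-1}$ on $(0,1)$. The normalizing constant is of polynomial order in $d$. The second factor is bounded above and below by positive constants on $[0,\alpha]$. Integrating proves (a).

For (b), fix $\alpha''\in(\alpha',\alpha)$ and a $1/d$-net of the sphere with at most $(1+2d)^d$ points. Draw $\lfloor(\alpha')^{-d/2}\rfloor$ independent uniform lines. By (a), a given net point has squared distance above $\alpha''$ from all of them with probability at most $\exp(-(\alpha''/\alpha')^{d/2}e^{o(d)})$. By a union bound, some family works for the whole net. Finally, $\sqrt{\alpha''}+1/d\le\sqrt\alpha$ for large $d$. ∎

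The second lemma is the random-rotation argument from oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020).

Fix integers $1=d_0<d_1<\dots<d_m$. Let $(\xi_i)_{0\le i<d_m}$ be a uniformly random orthonormal frame in $\mathbb R^d$, and put $\eta=d^{-1/4}$. For $1\le k\le m+1$, call $v$ *$k$-blind* if

$$|\langle v,\xi_i\rangle|\le\eta\|v\|\qquad\text{for all }d_{k-1}\le i<d_m.$$

**Lemma 11.** *Let $\mathcal C$ be a deterministic compressor determined by the frame. Suppose that, for each $k\le m$, it agrees on $k$-blind vectors with a map $\mathcal C^{(k)}$ determined by $(\xi_i)_{i<d_k}$. Run a reduction on $x=\xi_0$, and let $\mathcal E$ be the event that the $k$-th query is $k$-blind for every $k\le\min\{\mathcal N,m\}$. Then, outside a set of frames of probability $o(1)$, the conditional probability of $\mathcal E$ given the frame is $1-o(1)$.*

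*Proof.* Consider a second run with the same random seed, in which call $k$ is answered by $\mathcal C^{(k)}$. Its $k$-th query, if made, is determined by the seed and $(\xi_i)_{i<d_{k-1}}$.

Given these, each later $\xi_i$ is uniform on the unit sphere of a subspace of dimension at least $d-d_m$. By Markov's inequality for the squared inner product, it violates blindness with probability at most $1/(\eta^2(d-d_m))$. The total failure probability is therefore at most $md_m/(\eta^2(d-d_m))=o(1)$.

If there is no failure, induction on $k$ shows that the two runs agree through the first $m$ calls, so $\mathcal E$ holds. Markov's inequality over the frame gives the conditional statement. ∎

### B.2 Proof of Theorem 6

Put $K=\lfloor2N\rfloor$, so that $\mathrm{Prob}(\mathcal N\le K)\ge1/2$. Fix $m\ge K$, take $d_k=k+1$, and let $x=\xi_0$.

*The compressor.* Apply Lemma 10(b) with $\alpha=1-1/\delta$ and $\alpha'=1-3/(2\delta)$. Let $\mathcal B$ consist of both unit vectors on each resulting line. This set does not depend on the frame. For $1\le j\le m$ and large $d$, define the unit vectors

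$$a_j=\alpha_j\xi_0+\sqrt{1-\alpha_j^2}\,\xi_j,\qquad\alpha_j=\tfrac1{\sqrt2}-j\sqrt\eta.$$

Then $a_j=(\xi_0+\xi_j)/\sqrt2+o(1)$.

Let $\mathcal A=\mathcal B\cup\{a_1,\dots,a_m\}$ and $h(v)=\max_{a\in\mathcal A}\langle v,a\rangle$. The covering property gives $h(v)\ge\|v\|/\sqrt\delta$. Define $\mathcal C(v)$ as $h(v)$ times a maximizer, with ties broken in a fixed order. This is a nearest-point compressor onto the union of the rays through $\mathcal A$. Its gain is $G=h^2$, so $\mathcal C\in\mathbb C(\delta)$.

*Its envelope.* We have

$$x=\frac{\sqrt2}m\sum_{j=1}^m a_j-\frac1m\sum_{j=1}^m\xi_j+o(1).$$

Using $\|v\|\le\sqrt\delta\,h(v)$, we obtain $\langle v,x\rangle\le(\sqrt2+\sqrt{\delta/m}+o(1))\,h(v)$ uniformly in $v$. Hence

$$M_{\mathcal C}(x)\le\big(\sqrt2+\sqrt{\delta/m}\big)^2+o(1).\tag{10}$$

*Each call reveals at most one new vector.* Let $v\ne0$ be $k$-blind, and suppose that $a_j$ is a maximizer for some $j>k$. From $\langle v,a_j\rangle\ge\|v\|/\sqrt\delta$ we get $\langle v,\xi_0\rangle\ge(\delta^{-1/2}-\eta)\|v\|$. For large $d$ this implies

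$$\langle v,a_k-a_j\rangle\ge\big(\sqrt\eta\,(\delta^{-1/2}-\eta)-2\eta\big)\|v\|>0,$$

a contradiction. So Lemma 11 applies, with $\mathcal C^{(k)}$ defined from $\mathcal B\cup\{a_1,\dots,a_k\}$.

*A test vector.* Set

$$t=\min\Big\{\frac12,\sqrt{\frac{\delta}{64N}}\Big\},\qquad u=\xi_0-t\sum_{j=1}^K\xi_j.$$

The direction of $u$ is uniform. Apply Lemma 10(a) with squared distance $1-2/\delta<\alpha'$, and take a union bound over $\mathcal B$. With probability $1-o(1)$,

$$\max_{a\in\mathcal B}\langle u,a\rangle^2\le\frac2\delta(1+Kt^2)\le\frac1{16}+\frac1{16}\le\frac{(1-t)^2}2.$$

Fix a frame for which this holds and $\mathrm{Prob}(\mathcal E)=1-o(1)$. Note that $\langle u,a_j\rangle^2$ equals $(1-t)^2/2+o(1)$ for $j\le K$, and $1/2+o(1)$ for $j>K$.

Write the output as $Y=sA$ with $s\in\mathbb R$ and $A\in\mathcal A$, taking $A=a_1$ if $Y=0$. On $\mathcal E\cap\{\mathcal N\le K\}$, which has probability at least $1/2-o(1)$, we have $A\in\mathcal B\cup\{a_1,\dots,a_K\}$. Since $t\le1/2$,

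$$\mathrm E\langle u,A\rangle^2\le\frac{(1-t)^2}4+\frac14+o(1)\le\frac12\Big(1-\frac{3t}4\Big)+o(1).$$

Unbiasedness and the Cauchy–Schwarz inequality give

$$1=(\mathrm E\langle u,Y\rangle)^2\le\mathrm E\|Y\|^2\;\mathrm E\langle u,A\rangle^2.$$

Insert the assumed second-moment bound and (10). Letting $d\to\infty$ and then $m\to\infty$ yields $1\le(1+\varepsilon)(1-3t/4)$. Thus $t\le4\varepsilon/3<1/2$, which forces $t^2=\delta/(64N)$. We conclude that

$$N\ge\frac{9\delta}{1024\,\varepsilon^2}\ge\frac\delta{128\,\varepsilon^2}.\qquad∎$$

### B.3 Proof of Theorem 7

Write $\omega=\delta-1$ and $q=\omega/\delta$. We first prove an inequality that holds for any tail bound on the number of calls.

**Lemma 12.** *Suppose that the reduction in Theorem 7 always satisfies $\mathrm{Prob}(\mathcal N>k)\le h_k$ for $k\ge1$. Given $t_1,t_2,\ldots\in[0,1/\omega]$, define*

$$\Lambda_0=1,\qquad\Lambda_j=\prod_{i=1}^j\sqrt{1+\omega t_i^2},\qquad\lambda_j=\Lambda_{j-1}(1-\omega t_j).$$

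*If $(\lambda_j)$ is nondecreasing and $\Lambda_m^2h_m\to0$, then*

$$\frac\delta{\delta'}\le S:=\lambda_1^2+\sum_{k\ge1}(\lambda_{k+1}^2-\lambda_k^2)h_k.$$

*Proof.* Fix $m$, take $d_k=2^k$, and let $x=\xi_0$.

*The compressor.* Let $P_j$ be the orthogonal projection onto $H_j=\mathrm{span}\{\xi_i:i<2^j\}$. For $1\le j\le m$, put

$$R_j=\sum_{i<2^{j-1}}\xi_{2^{j-1}+i}\,\xi_i^\top.$$

This map sends $H_{j-1}$ isometrically onto $H_j\cap H_{j-1}^\perp$, and $R_j=R_jP_{j-1}$.

Let $\ell(v)$ be the smallest $j\in\{1,\dots,m+1\}$ for which $v$ is $j$-blind. Define

$$\mathcal C(v)=\begin{cases}v-qP_{j-1}v+\dfrac{\sqrt\omega}\delta R_jv&\text{if }\ell(v)=j\le m,\\[4pt] v&\text{if }\ell(v)=m+1.\end{cases}$$

In the first case, the squared error is $(q^2+\omega/\delta^2)\|P_{j-1}v\|^2=q\|P_{j-1}v\|^2$. Hence $\mathcal C\in\mathbb C(\delta)$. Moreover, $\mathcal C(sv)=s\,\mathcal C(v)$ for every real $s$.

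For a $k$-blind $v$, the level $\ell(v)\le k$ can be computed from $(\xi_i)_{i<2^{k-1}}$, and $\mathcal C(v)$ can be computed from $(\xi_i)_{i<2^k}$. So Lemma 11 applies. Fix a frame with $\mathrm{Prob}(\mathcal E)=1-o(1)$.

The output is $Y=\mathcal C(Z)$, where $Z$ is zero or a multiple of a query. Its level $J=\ell(Z)$ satisfies

$$\mathrm{Prob}(J>k)\le h_k+o(1),\qquad1\le k\le m.\tag{11}$$

*Splitting the mean by level.* Put $\pi_j=\mathrm{Prob}(J=j)$ and $s_j=\mathrm E[\|Y\|^2\mathbf 1_{J=j}]$, so that $\sum_js_j\le\delta'$. On the event $J=j\le m$,

$$P_mY=\frac1\delta P_{j-1}Z+\frac{\sqrt\omega}\delta R_jZ+(P_m-P_{j-1})Z.$$

By blindness, the last term has norm at most $2^{m/2}\eta\|Z\|$. Contractivity gives $\|Z\|\le\|Y\|/(1-\sqrt q)$, so this term contributes $o(1)$ in expectation.

Set $u_j=\frac1\delta\mathrm E[P_{j-1}Z\,\mathbf 1_{J=j}]\in H_{j-1}$ and $b_j=\|u_j\|$. Then

$$P_m\mathrm E[Y\mathbf 1_{J=j}]=u_j+\sqrt\omega R_ju_j+o(1).$$

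The vector $u_j+\sqrt\omega R_ju_j$ has norm $\sqrt\delta\,b_j$. The Cauchy–Schwarz inequality therefore gives

$$\sqrt\delta\,b_j\le\sqrt{\pi_js_j}+o(1).\tag{12}$$

Define $z_j=x-\sum_{i=1}^j(u_i+\sqrt\omega R_iu_i)\in H_j$. Then $\|z_0\|=1$. Since $\mathrm EY=x$, we have $z_m=P_m\mathrm E[Y\mathbf 1_{J=m+1}]+o(1)$, and so by (11),

$$\|z_m\|\le\sqrt{\delta'h_m}+o(1).\tag{13}$$

*Telescoping.* Orthogonality gives $\|z_j\|^2=\|z_{j-1}-u_j\|^2+\omega b_j^2$. By the Cauchy–Schwarz inequality in $\mathbb R^2$ and the triangle inequality,

$$\sqrt{1+\omega t_j^2}\,\|z_j\|\ge\|z_{j-1}-u_j\|+\omega t_jb_j\ge\|z_{j-1}\|-(1-\omega t_j)b_j.$$

Multiply by $\Lambda_{j-1}$ and sum over $j\le m$. Using (12), (13) and $\sum_j s_j\le\delta'$, we get

$$1\le\sum_{j\le m}\lambda_jb_j+\Lambda_m\|z_m\|\le\Big(\frac{\delta'}\delta\sum_{j\le m}\lambda_j^2\pi_j\Big)^{1/2}+\Lambda_m\sqrt{\delta'h_m}+o(1).$$

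Because $(\lambda_j)$ is nondecreasing, (11) gives

$$\sum_{j\le m}\lambda_j^2\pi_j\le\lambda_1^2+\sum_{k=1}^{m-1}(\lambda_{k+1}^2-\lambda_k^2)\,\mathrm{Prob}(J>k)\le S+o(1).$$

Let $d\to\infty$, and then $m\to\infty$. ∎

**Proof of Theorem 7(i).** First suppose that $N>\delta$. Put $p=1/N$ and $h_k=(1-p)^k$, and take $t_j=t=p/(1-p)$ for all $j$. Define

$$\nu=1-\omega t=\frac{1-p\delta}{1-p}>0,\qquad\beta=1+\omega t^2.$$

Then $\lambda_j^2=\nu^2\beta^{j-1}$ is nondecreasing. Also $\beta(1-p)=1-p\nu<1$, so $\Lambda_m^2h_m\to0$. Summation by parts gives

$$S=\sum_{j\ge1}\lambda_j^2\,p(1-p)^{j-1}=\frac{p\nu^2}{1-\beta(1-p)}=\nu.$$

By Lemma 12,

$$\delta'\ge\frac\delta\nu=\delta+\frac{\delta(\delta-1)}{N-\delta}.$$

If $N\le\delta$, the tail hypothesis also holds with every $N'>\delta$ in place of $N$. Letting $N'\downarrow\delta$ contradicts $\delta'<\infty$.

**Proof of Theorem 7(ii).** By Markov's inequality, we may take $h_k=\min\{1,N/(k+1)\}$. Choose $t_j=t$ for $j\le K$ and $t_j=0$ afterwards. Then $(\lambda_j)$ is nondecreasing and equals $\Lambda_K$ for $j>K$, and $\Lambda_m^2h_m\to0$. Moreover,

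$$S\le(1-h_K)\lambda_K^2+h_K\Lambda_K^2\le e^{K\omega t^2}\big[(1-h_K)(1-\omega t)^2+h_K\big].$$

If $\omega\le8N$, take $K=\lfloor2N\rfloor$ and $t=1/(8N)$, and put $y=\omega t\le1$. Since $h_K\le1/2$,

$$S\le e^{y/4}\,\frac{(1-y)^2+1}2\le e^{y/4}(1-y/2)\le e^{-y/4}.$$

Hence $\delta'/\delta\ge1+y/4=1+\omega/(32N)$.

If $\omega>8N$, take $K=\lfloor\omega\rfloor$ and $t=1/\omega$. Then $S\le eN/\omega$, so

$$\frac{\delta'}\delta\ge\frac\omega{eN}\ge\frac\omega{8N}+\frac\omega{32N}\ge1+\frac\omega{32N}.\qquad∎$$

### B.4 Proof of Theorem 8

We may assume that $\delta'>1$. Put $q_j=1-1/\delta_j$ and $q'=1-1/\delta'$. Since $q'<\prod_jq_j$, there is $s\in(0,1)$ with $q'<s^{2m}\prod_jq_j$.

By Lemma 10(b), there is a union $\mathcal K_j$ of at most $(s^2q_j)^{-d/2}$ lines such that every unit vector is within squared distance $sq_j$ of $\mathcal K_j$. A nearest-point compressor onto $\mathcal K_j$ is therefore contractive with a parameter strictly below $\delta_j$. Theorem 3(iii) with large $N$ turns it into a member of $\mathbb U(\delta_j)$ with values in $\mathcal K_j$. This proves the first property.

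All combinations $\sum_js_jc_j$ lie in a union $\mathcal W$ of at most $(s^{2m}\prod_jq_j)^{-d/2}$ subspaces of dimension $m$. By Lemma 10(a), the fraction of unit vectors within squared distance $q'$ of $\mathcal W$ is at most

$$\Big(\frac{q'}{s^{2m}\prod_jq_j}\Big)^{d/2}e^{o(d)},$$

which is less than 1 for large $d$. Choose a unit vector $x$ whose squared distance from $\mathcal W$ exceeds $q'$.

If some $\mathcal Q\in\mathbb U(\delta')$ took its values in $\mathcal W$, Lemma 1 would give $\mathrm E\|\mathcal Q(x/\delta')-x\|^2\le q'$. This contradicts the choice of $x$. ∎
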